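# WILKS' THEOREM FOR PARTIAL AREAS UNDER ROC CURVES: NECESSARY AND SUFFICIENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Lu and Zhao (2017) proved that the jackknife empirical likelihood statistic for the partial area under the ROC curve (pAUC) on $[0,P_0]$ has a $\chi^2_1$ limit, for smooth distributions and comparable sample sizes. We determine exactly when this limit holds for fixed distributions and fixed $P_0$. For comparable sample sizes, it holds if and only if $0<\mathrm{pAUC}<P_0$. This includes curves that jump at $P_0$, where the estimator is not asymptotically normal and the jackknife variance has a random limit. For unrestricted sample sizes, one further condition of slow variation is necessary and sufficient. When the diseased sample is at most of the order of the healthy sample and contributes a positive variance, we bound the coverage error. We also give sufficient conditions for $P_0\to0$, and treat the ordinal dominance curve.

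*Key words and phrases:* Coverage error, jackknife empirical likelihood, nonregular estimation, partial AUC, Wilks' theorem.

## 1. Introduction

A diagnostic marker is commonly assessed through its receiver operating characteristic (ROC) curve. Let $X\sim F$ and $Y\sim G$ be the marker values of a diseased and a healthy subject. For continuous $F$, the curve is $\mathrm{ROC}(t)=1-F\{G^{-1}(1-t)\}$. When only false positive rates up to $P_0$ are acceptable, the relevant summary is $\mathrm{pAUC}(P_0)=\int_0^{P_0}\mathrm{ROC}(t)\,dt$. The ordinal dominance curve $G\{F^{-1}(t)\}$ of Bamber (1975) has an analogous partial area, the pODC.

Jing, Yuan and Zhou (2009) introduced the jackknife empirical likelihood (JEL), and Adimari and Chiogna (2012) applied it to the pAUC. Yang, Lu and Zhao (2017) based the JEL on the estimator of Wang and Chang (2011). They proved asymptotic normality and consistency of the jackknife variance, and deduced Wilks' theorem. Zhao, Ding and Zhou (n.d.) obtained a chi-square limit from a profile two-sample empirical likelihood. Wechsung and Konietschke (2021) developed simultaneous inference for partial areas, assuming positive densities at the relevant quantiles and comparable sample sizes.

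Some smoothness might seem unavoidable. A trimmed mean has a non-normal limit when a trimming quantile is not unique (Stigler (1973)). For a functional that is only directionally differentiable, profile empirical likelihood converges to a squared Gaussian distance from a cone (Namkoong (2026)). For the larger of two equal means, this limit is not $\chi^2_1$ (Berman, Zhang and Zhao (2026)).

We show that the statistic of Yang, Lu and Zhao (2017), without modification, needs no smoothness, and we give necessary and sufficient conditions for its chi-square limit. At a jump of the ROC curve, the estimator follows one of two linear statistics, according to the sign of an asymptotically normal variable. The jackknife estimates the variance of whichever one is selected, and conditioning on the sign does not change the law of its square. This last Gaussian fact is classical: the square of a skew-normal variable is $\chi^2_1$ (Azzalini (1985); see Loperfido (2002) for its use in selective reporting).

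Section 2 states the results. Section 3 works out examples that mark their limits, and Section 4 applies them to small false positive rates. Section 5 is a discussion. All proofs are in the supplementary materials at the end.

## 2. Main Procedures

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples from arbitrary distributions $F$ and $G$, with $m,n\ge2$. Write $N=m+n$, $p=P_0\in(0,1)$, and

$$W=1-G(X),\qquad R(t)=P(W\le t),\qquad \theta=\int_0^pR(t)\,dt=E(p-W)_+ .$$

For $0<t<1$ we have $R(t)=P\{X\ge G^{-1}(1-t)\}$. Thus $R$ is the ROC curve and $\theta$ is the pAUC, with any ties counted in favour of $X$.

With $S_{G,n}(x)=n^{-1}\sum_jI(Y_j>x)$, the estimator of Wang and Chang (2011) is

$$\tilde\theta=p-\frac1m\sum_{i=1}^m\min\{S_{G,n}(X_i),p\}.$$

Let $\tilde\theta_h$ be its value when the $h$th member of $(X_1,\dots,X_m,Y_1,\dots,Y_n)$ is deleted. Put

$$V_h=N\tilde\theta-(N-1)\tilde\theta_h,\quad \bar\theta=\frac1N\sum_hV_h,\quad S^2=\frac1N\sum_h(V_h-\bar\theta)^2,\quad T=\frac{\sqrt N(\bar\theta-\theta)}{S},$$

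with $T=0$ if $S=0$. The JEL statistic is

$$l(\vartheta)=-2\log\sup\Big\{\prod_{h=1}^NN\pi_h:\ \pi_h>0,\ \sum_h\pi_h=1,\ \sum_h\pi_hV_h=\vartheta\Big\},$$

and is $+\infty$ if the constraints cannot be met. We write $l=l(\theta)$.

Theorem 3 of Yang, Lu and Zhao (2017) states that $l\xrightarrow{d}\chi^2_1$ under four conditions.

C.1. $F$ and $G$ are continuous.

C.2. $m/N$ has a limit in $(0,1)$.

C.3. $F$ is differentiable, with a positive first derivative and a second derivative at $F^{-1}(p)$.

C.4. The same holds for $G$ at $G^{-1}(1-p)$.

We replace them by the following, where $Q(t)=R(p+t)-R(0)$.

C.5. $0<\theta<p$.

C.6. $Q(2t)/Q(t)\to1$ as $t\downarrow0$, with $0/0=1$.

**Theorem 1.** *Fix any $F$, $G$ and $p\in(0,1)$.*

*(i) Let $m\to\infty$ with $m=O(n)$. Then $l\xrightarrow{d}\chi^2_1$ if and only if* C.5 *holds.*

*(ii) We have $l\xrightarrow{d}\chi^2_1$ along every sequence with $\min(m,n)\to\infty$ if and only if* C.5 *and* C.6 *hold.*

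Under these conditions, $\{\vartheta:l(\vartheta)\le\chi^2_1(\alpha)\}$ has limiting coverage $1-\alpha$, where $\chi^2_1(\alpha)$ is the upper $\alpha$-quantile.

**Remark 1.** Condition C.5 excludes only the two extreme values of the pAUC. It does not follow from C.1–C.4, so it is tacit in the earlier theorem. Condition C.6 is automatic unless $R$ is constant on $[0,p]$.

Sufficiency rests on a result in which $F$, $G$ and $p$ may change with the sample sizes. Let $\tau=\{p(1-p)/n\}^{1/2}$, and let $U$ be uniform on $(0,1)$. For a sequence $0\le\eta=o(\tau)$, put $A_-=[0,p)$, $A_+=[0,p+\eta]$, and

$$a^2=\operatorname{Var}(p-W)_+,\quad g_\pm(u)=P(W>u,\,W\in A_\pm),\quad r_\pm=g_\pm(0),\quad \sigma_\pm^2=\frac{a^2}m+\frac{\operatorname{Var}g_\pm(U)}n .$$

C.7. $m\to\infty$, $np\to\infty$ and $\limsup p<1$.

C.8. $\sigma_\pm>0$ and $p/m+r_\pm/n=o(\sigma_\pm)$.

C.9. For each $M>0$, $\tau P(p-M\tau\le W<p)=o(\sigma_-)$ and $\tau P(p+\eta<W\le p+M\tau)=o(\sigma_+)$.

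**Theorem 2.** *If* C.7–C.9 *hold for some such $\eta$, then $l=T^2+o_p(1)$ and $l\xrightarrow{d}\chi^2_1$.*

Condition C.9 places no restriction on the mass of $W$ at $p$. If that mass is positive, the usual steps towards Wilks' theorem all fail, although its conclusion holds.

**Corollary 1.** *Fix $F$, $G$ and $p$. Assume* C.2 *and* C.5*, and suppose that $R$ jumps at $p$. Then $\sqrt N(\bar\theta-\theta)$ has a non-normal limit law, $S^2$ has a nondegenerate two-point limit law, and $T$ has a limit law with positive mean. Nevertheless, $T^2$ and $l$ converge in law to $\chi^2_1$.*

The jump also plays no part in the following error bound. Let

$$\omega_n=E\big[e^{-n(W-p)^2}I(W\ne p)\big],$$

which tends to zero for all fixed $F$, $G$ and $p$.

**Theorem 3.** *Given $p\in(0,1)$, $a_0>0$ and $K>0$, there is a constant $C$ such that, for all $F,G$ with $a\ge a_0$ and all $m,n\ge2$ with $m\le Kn$,*

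$$\sup_x\big|P(l\le x)-P(\chi^2_1\le x)\big|\le C\big\{m^{-1/2}+(m/n)^{1/2}\omega_n\big\}.\tag{2.1}$$

**Remark 2.** If $P(0<|W-p|\le t)=O(t)$, then $\omega_n=O(n^{-1/2})$ and the bound is $O(m^{-1/2})$. This covers curves that jump at $p$ and are Lipschitz on each side. It also covers every $p$ at which $R$ is differentiable. Hence it covers C.1–C.4, and almost every $p$ for any given $F$ and $G$, provided $a>0$.

For the pODC, take $W=F(Y)$ and $\theta=E(p-W)_+$, which equals $\mathrm{pODC}(p)$ when $G$ is continuous. Let $F_m$ be the empirical distribution function of the $X_i$.

**Corollary 2.** *With this $W$, and with $m$ and $n$ interchanged, Theorems 1–3 hold for the JEL statistic based on $p-n^{-1}\sum_j\min\{F_m(Y_j),p\}$.*

## 3. Numerical Studies

The values below are calculated from limit laws; no simulation is used. Any law on $[0,1]$ is possible for $W$, by taking $Y$ uniform and $X=1-W$. In this section $Z$ and $Z'$ are independent standard normal variables with distribution function $\Phi$.

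### 3.1. A jump at the threshold

Let $Y$ be uniform on $[0,1]\cup[2,3]$ and $X$ uniform on $[1,2]\cup[3,4]$, with $p=1/2$ and $m=n$. Then $W$ is $0$ or $1/2$ with equal probability. By the proof of Corollary 1,

$$T\xrightarrow{d}Z'I(Z<0)+2^{-1/2}(Z'+Z)I(Z>0).$$

The variable $2^{-1/2}(Z'+|Z|)$ has the law of the larger of two independent standard normals. So the limit has distribution function $(\Phi+\Phi^2)/2$. Table 1 shows that the two tail errors cancel exactly.

Table 1. Limiting tail probabilities, where $z=\Phi^{-1}(1-\alpha/2)$.

| $\alpha$ | $P(T<-z)$ | $P(T>z)$ | $P(l>z^2)$ |
|---|---|---|---|
| 0.10 | 0.02625 | 0.07375 | 0.10 |
| 0.05 | 0.01281 | 0.03719 | 0.05 |
| 0.01 | 0.00251 | 0.00749 | 0.01 |

### 3.2. The two terms of the error bound

Move the atom in the preceding example from $1/2$ to $1/2+\tau$. Substituting this two-point law into Lemmas 1 and 2 below gives $l=T^2+o_p(1)$ and

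$$T\xrightarrow{d}Z'I(Z<1)+2^{-1/2}(Z'+Z-1)I(Z>1).$$

The limit law of $l$ has mean $\Phi(1)+\{1-\Phi(1)+E(Z-1)_+^2\}/2\approx0.958$, so it is not $\chi^2_1$. The term with $\omega_n$ therefore cannot be deleted from (2.1).

Next let $W$ be $0$ or $1$ with equal probability, and let $m$ be even. Then $\omega_n$ is exponentially small and $m\bar\theta/p$ is binomial$(m,1/2)$. Hence $P(l=0)\sim\{2/(\pi m)\}^{1/2}$, and the order $m^{-1/2}$ in (2.1) cannot be improved.

## 4. An Application

Screening programmes tolerate very few false positives, which suggests letting $p$ decrease as the samples grow. Theorem 2 shows that the same interval can be used.

**Corollary 3.** *Fix $F$ and $G$. Suppose that $R(t)>0$ for $t>0$ and that, for some $\gamma>0$, $R(xt)/R(t)\to x^\gamma$ as $t\downarrow0$ for every $x>0$. If $p\to0$, $np\to\infty$ and $mR(p)\to\infty$, then $l\xrightarrow{d}\chi^2_1$.*

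For continuous $G$, the growth conditions say that the expected numbers of false and true positives tend to infinity. No relation between $m$ and $n$ is required. Every binormal curve $R(t)=\Phi\{c_0+c_1\Phi^{-1}(t)\}$ with $c_1>0$ qualifies, with $\gamma=c_1^2$, because $tR'(t)/R(t)\to c_1^2$ by Mills' ratio.

## 5. Discussion

For fixed distributions and a fixed threshold, Theorem 1 settles when the JEL for the pAUC has the Wilks property. Neither asymptotic normality nor a constant limit for the variance estimator is needed.

Section 3 shows two limitations. The result does not extend to one-sided intervals at a jump, and the convergence is not uniform over all distributions. We have not obtained an error bound for $m/n\to\infty$. The reflection argument uses a single sign, so it does not cover windows with jumps at both ends, or differences of two pAUCs when both curves jump.

## Supplementary Materials

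### S1. Preliminaries

Write $Y_j=G^{-1}(1-U_j)$ with independent uniform $U_j$. Let $W_i=1-G(X_i)$, with empirical measure $R_m$. Since $Y_j>X_i$ if and only if $U_j<W_i$, all the statistics are functions of the $W_i$ and $U_j$. Define

$$H(w)=\frac1n\sum_jI(U_j<w),\quad \delta(w)=w-H(w),\quad f(w)=(p-w)_+,\quad \psi(w)=\{p-H(w)\}_+ .$$

Then $\tilde\theta=\int\psi\,dR_m$. Let $e(w)\in\mathbb R^n$ have entries $e_j(w)=\{H(w)-I(U_j<w)\}/(n-1)$. They sum to zero, are at most $1/(n-1)$ in absolute value, and have squared Euclidean norm

$$\|e(w)\|^2=\frac{nH(w)\{1-H(w)\}}{(n-1)^2}\le\frac{4H(w)}n .$$

Put $\Delta_h=\tilde\theta-\tilde\theta_h$, $s=S/\sqrt N$, and

$$k=\lceil(n-1)p\rceil,\quad \kappa=k-(n-1)p,\quad \beta=\min\{p(1-\kappa),\kappa(1-p)\}+\frac{\kappa(1-\kappa)}{n-1}.$$

We have $1\le k\le n-1$, $|k-np|\le1$ and $0\le\beta\le(1-\kappa)k/(n-1)$.

**Lemma 1.** *For $i\le m$ and $j\le n$,*

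$$\Delta_i=\frac{\psi(W_i)-\tilde\theta}{m-1},\qquad \Delta_{m+j}=\int d_j\,dR_m,\qquad d_j(w)=\begin{cases}e_j(w),&nH(w)<k,\\(1-\kappa)e_j(w)-\beta/n,&nH(w)=k,\\0,&nH(w)>k.\end{cases}$$

*Each $d_j(w)$ lies between $0$ and $e_j(w)$. With $\rho_m=R_m\{w:nH(w)=k\}$,*

$$\bar\theta=\tilde\theta-(1-N^{-1})\beta\rho_m,\qquad s^2=(1-N^{-1})^2\big(\|\Delta\|^2-\beta^2\rho_m^2/N\big).\tag{S.1}$$

*Proof.* The formula for $\Delta_i$ is immediate. Deleting $U_j$ replaces $H$ by $H+e_j$, so $d_j=(p-H)_+-(p-H-e_j)_+$, which lies between $0$ and $e_j$.

If $nH(w)<k$, both arguments are positive. If $nH(w)>k$, neither is. If $nH(w)=k$, the two terms are $(p-\kappa)_+/n$ and $(1-\kappa)I(U_j<w)/(n-1)$. This gives the middle case, because $\beta=(1-\kappa)k/(n-1)-(p-\kappa)_+$.

Hence $\sum_h\Delta_h=-\beta\rho_m$, and (S.1) follows from $V_h=\tilde\theta+(N-1)\Delta_h$. ∎

The next lemma is a deterministic form of the quadratic expansion of Owen (1990).

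**Lemma 2.** *Let $s>0$, $\mu=2\max_h|\Delta_h|/s$ and $0<x\le1/(5\mu)$. If $|T|\le x$, then $l\le x^2(1+3\mu x)$. If $|T|\ge x$, then $l\ge x^2(1-3\mu x)$.*

*Proof.* The function $l(\cdot)$ is convex, nonnegative and zero at $\bar\theta$. It therefore suffices to show that $|l(\vartheta)-x^2|\le3\mu x^3$ at $\vartheta=\bar\theta\mp xs$.

The vector $(V_h-\bar\theta)_h$ has norm $Ns$ and entries bounded by $\mu Ns$, so $\mu^2\ge1/N$. Let $y$ be the unit vector in the direction of $\pm(V_h-\vartheta)_h$. Then

$$t:=\sum_hy_h=x(1+x^2/N)^{-1/2},\qquad \mu':=\max_h|y_h|\le\mu+x/N\le1.2\mu .$$

For $0\le\lambda\le2t$, the derivative of $\sum_h\log(1+\lambda y_h)$ is $t-\lambda\sum_hy_h^2/(1+\lambda y_h)$. It lies between $t-\lambda/(1-2t\mu')$ and $t-\lambda/(1+2t\mu')$. As $2t\mu'<1/2$, it has a root in $(0,2t)$. This root is the Lagrange multiplier, and $l(\vartheta)$ is twice the maximum of the sum.

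Integrating the two bounds gives $|l(\vartheta)-t^2|\le2\mu't^3\le2.4\mu x^3$. Finally, $|t^2-x^2|\le x^4/N\le0.2\mu x^3$. ∎

Thus, on any events on which $\mu=o_p(1)$, the statistic $l$ is tight if and only if $T$ is, and then $l=T^2+o_p(1)$.

We need two more bounds. Stirling's formula and Pinsker's inequality give

$$P\{nH(w)=k\}\le C\{k(1-k/n)\}^{-1/2}\exp\{-2n(w-k/n)^2\}.\tag{S.2}$$

Also, $\operatorname{Cov}\{g_\pm(U),I(U<p)\}=E[\{\min(W,p)-Wp\}I(W\in A_\pm)]\ge0$. The Cauchy–Schwarz inequality then gives

$$\sigma_\pm\ge\tau\,E\Big[\min\Big(\frac Wp,\frac{1-W}{1-p}\Big)I(W\in A_\pm)\Big].\tag{S.3}$$

### S2. Proof of Theorem 2

Let

$$Z=\delta(p)/\tau,\qquad E_-=\{nH(p)>k\},\qquad E_+=\{nH(p+\eta)<k\}.$$

By C.7, $n\tau\to\infty$, $\tau/p\to0$ and $Z\xrightarrow{d}N(0,1)$. The variable $H(p+\eta)-H(p)\ge0$ has mean $\eta=o(\tau)$. So the disjoint events $E_\pm$ differ from $\{\pm Z>0\}$ by events of vanishing probability.

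Fix one sign and drop it from $A$, $g$, $r$ and $\sigma$. Only the conditions for that sign are used until the last sentence of the proof.

*Step 1: replacing the random cutoff.* Define $\theta^\circ$ and $\Delta^\circ$ like $\tilde\theta$ and $\Delta$, with $\psi$ and $d$ replaced by $\psi^\circ=(p-H)I_A$ and $d^\circ=eI_A$. Fix $M$. Let $J=[p-M\tau,p)$ for the minus sign and $J=(p+\eta,p+M\tau]$ for the plus sign.

Let $\Omega$ be the event that $|\delta|\le M\tau/2$ at both $p-M\tau$ and $p+M\tau$. Chebyshev's inequality gives $\limsup P(\Omega^c)\le8/M^2$.

For large $n$, on $E_\pm\cap\Omega$, monotonicity of $H$ shows that $nH<k$ on $A\setminus J$ and $nH>k$ off $A\cup J$. Hence $\psi=\psi^\circ$ and $d=d^\circ$ off $J$. On $J$ we have $|\psi-\psi^\circ|\le|p-H|\le2M\tau$ and $\|d-d^\circ\|\le\|e\|\le C\tau$. Since centring does not increase a Euclidean norm,

$$|\tilde\theta-\theta^\circ|+\|\Delta-\Delta^\circ\|\le C(1+M)\tau R_m(J)\quad\text{on }E_\pm\cap\Omega .$$

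The right side has mean $o(\sigma)$ by C.9. By (S.2) and $\beta\le Cp$,

$$E(\beta\rho_m;\,E_\pm\cap\Omega)\le Cp(np)^{-1/2}P(W\in J)=o(\sigma).$$

As $M$ is arbitrary, $\tilde\theta-\theta^\circ$, $\|\Delta-\Delta^\circ\|$ and $\beta\rho_m$ are $o_p(\sigma)$ on $E_\pm$.

*Step 2: linearization.* Put

$$\xi_i=\frac{f(W_i)-\theta}m,\qquad \xi_{m+j}=-\frac{g(U_j)-Eg(U)}n,\qquad L_\pm=\sum_h\xi_h .$$

The $\xi_h$ are independent and centred, and their variances sum to $\sigma^2$. By C.8 they are bounded by $o(\sigma)$. Therefore $\|\xi\|/\sigma\to1$ in probability.

We have $\psi^\circ=f+\delta I_A-\chi$, where $\chi(w)=(w-p)_+I_A(w)$. The function $\chi$ vanishes for the minus sign. For the plus sign, (S.3) gives $E\chi(W)\le\eta P(p<W\le p+\eta)=o(\sigma)$. Now

$$\theta^\circ-\theta=L_\pm+\int_A\delta\,d(R_m-R)-\int\chi\,dR_m .$$

By conditioning on the $U_j$, each of

$$\Big\{\int_A\delta\,d(R_m-R)\Big\}^2,\qquad \frac1{(m-1)^2}\sum_i\delta(W_i)^2I_A(W_i),\qquad \Big\|\int_Ae\,d(R_m-R)\Big\|^2$$

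has mean at most $4E\{WI_A(W)\}/(mn)\le8pr/(mn)$. This is $o(\sigma^2)$ by C.8. The first bound gives $\theta^\circ-\theta=L_\pm+o_p(\sigma)$.

The other two bounds, with the bound on $\chi$, describe $\Delta^\circ$ up to an error of norm $o_p(\sigma)$. Its two blocks are those of $\xi$, centred at their averages and multiplied by $m/(m-1)$ and $n/(n-1)$. These operations change $\xi$ by $O_p\{\sigma(m^{-1/2}+n^{-1/2})\}$ in norm. So $\|\Delta^\circ-\xi\|=o_p(\sigma)$.

Together with Step 1 and (S.1), this shows that on $E_\pm$,

$$\bar\theta-\theta=L_\pm+o_p(\sigma_\pm),\qquad s=\sigma_\pm\{1+o_p(1)\},\qquad \mu=o_p(1).\tag{S.4}$$

By Lemma 2, $l=T^2+o_p(1)=L_\pm^2/\sigma_\pm^2+o_p(1)$ on $E_\pm$.

*Step 3: reflection.* By Lindeberg's theorem, every subsequence has a further one along which $(L_\pm/\sigma_\pm,Z)$ converges to a centred Gaussian pair $(T_0,Z_0)$ with unit variances. This pair has the same law as $(-T_0,-Z_0)$. Hence $P(T_0^2\le x,\pm Z_0>0)=P(T_0^2\le x)/2$, whatever the correlation. It follows that

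$$P(l\le x,\,E_\pm)\to\tfrac12P(\chi^2_1\le x).\tag{S.5}$$

Adding over the two signs completes the proof. ∎

### S3. Proof of Theorem 1

*Sufficiency.* Assume C.5. If $a=0$, then $W$ is a constant $w_0\in(0,p)$. With probability tending to one, $nH(w_0)<k$, and then $\bar\theta-\theta=\delta(w_0)$ and $\Delta=(0,e(w_0))$. So $T\xrightarrow{d}N(0,1)$ and $\mu=o_p(1)$, and Lemma 2 applies.

If $a>0$, then $p/m=o(\sigma_\pm)$, and we verify the rest of C.8 and C.9. For the minus sign they are trivial if $r_-=0$. If $r_->0$, then (S.3) gives $\sigma_-\ge c\tau$ for some $c>0$. This suffices, because $P(p-M\tau\le W<p)\to0$.

For the plus sign there are three cases.

1. If $m=O(n)$ or $Q(0)>0$, take $\eta=0$. Then $\sigma_+\ge c\tau$, by $\sigma_+\ge a/\sqrt m$ or by (S.3), and $P(p<W\le p+M\tau)\to0$.
2. If $Q$ vanishes near zero, take $\eta=0$. Then $r_+=0$, and the probability in C.9 is eventually zero.
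3. Otherwise $Q(0)=0<Q(t)$ for all $t>0$, and we use C.6. Let $j\to\infty$ so slowly that $Q(2^j\tau)/Q(2^{-j}\tau)\to1$, and take $\eta=2^{-j}\tau$. Then $r_+=Q(\eta)$, and eventually $\sigma_+\ge\tau Q(\eta)/2$ by (S.3). The probability in C.9 is $Q(M\tau)-Q(\eta)=o\{Q(\eta)\}$.

Theorem 2 applies in each case. From now on, $\eta=0$.

*Necessity of* C.5. If $\theta=p$, then $W=0$ almost surely, every $V_h$ equals $\theta$, and $l=0$. If $\theta=0$, then $W\ge p$ almost surely, and on $E_-$ every $V_h$ is zero. Thus $\liminf P(l=0)\ge1/2$.

*Necessity of* C.6. Suppose that C.5 holds, C.6 fails, and $l\xrightarrow{d}\chi^2_1$ along every sequence with $\min(m,n)\to\infty$. Then $Q(0)=0<Q(t)$ for all $t>0$. So $W$ has no mass on $(0,p]$, $\theta=pR(0)$ and $a>0$. Moreover, there are $c\in(0,1)$ and $t_i\downarrow0$ with

$$Q(t_i)\le(1-c)Q(2t_i).\tag{S.6}$$

*Step 1: very large $m$.* Let $U_{(j)}$ denote the order statistics. On $E_+=\{U_{(k)}\ge p\}$, put

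$$q=R(U_{(k)})-R(p),\quad \rho=R(U_{(k+1)})-R(U_{(k)}),\quad q'=q+(1-\kappa)\rho,\quad \nu=\int_{(p,1]}\psi\,dR .$$

Then $q>0$ almost surely and $\beta\rho\le q'$. Since $\psi\le\tau Z$ on $(p,U_{(k)}]$ and $\psi\le(1-\kappa)/n$ on $(U_{(k)},U_{(k+1)}]$,

$$0\le\nu\le\tau Zq+q'/n.\tag{S.7}$$

Hold the $U_j$ fixed and let $m\to\infty$. Lemma 1 and the strong law give $\bar\theta-\theta\to\nu-\beta\rho$, $s\to\|\int d\,dR\|$ and $\limsup\max_h|\Delta_h|\le3q'/n$.

As $n\to\infty$, we have $\|e(p)\|=\tau\{1+o_p(1)\}$. Uniformly for $p<w\le U_{(k+1)}$,

$$\|e(w)-e(p)\|\le\frac{\{k-nH(p)\}^{1/2}}{n-1}=o_p(\tau).$$

Also, $e(w)$ is orthogonal to constant vectors. So along any sequence $n\to\infty$ we can choose $m\ge n$ so large that, on $E_+$,

$$\bar\theta-\theta=\nu-\beta\rho+o_p(\tau q'),\qquad s^2=(\tau q')^2\{1+o_p(1)\}+\beta^2\rho^2/n,\qquad \mu=o_p(1).\tag{S.8}$$

*Step 2: a sequence with $\beta$ bounded below.* Let $p_*=\min(p,1-p)$. Of any two consecutive values of $n$, at least one has $(n-1)p$ at distance at least $p_*/2$ from the integers. For that value, $\beta\ge p_*^2/2$. Choose such values $n_i$ with $\tau/t_i\to1$.

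Since $l$ is tight, Lemma 2 shows that $T$ is tight on $E_+$. By (S.7) and (S.8), $\rho=O_p(\tau q')$ there. As $q'\le q+\rho$ and $\tau\to0$,

$$\rho=O_p(\tau q)\quad\text{on }E_+.\tag{S.9}$$

*Step 3: a sequence with $\beta\to0$.* For each $\epsilon>0$, the integers $n$ for which $(n-1)p$ is within $\epsilon$ of an integer have bounded gaps. So there are $n_i'$ with $n_i'/n_i\to1$ along which $\beta\to0$.

The pair $(U_{(k)},U_{(k+1)})$ has density proportional to $u^{k-1}(1-v)^{n-k-1}$ on $0<u<v<1$. By Stirling's formula, along both $n_i$ and $n_i'$, the density of

$$\big(\sqrt{n_i}\,(U_{(k)}-p),\ n_i(U_{(k+1)}-U_{(k)})\big)$$

converges pointwise to the product of the $N(0,p(1-p))$ and standard exponential densities. By Scheffé's lemma, the total variation distance between the two laws of the pair tends to zero. Since $I(E_+)\rho/q$ is a fixed function of the pair, (S.9) also holds along $n_i'$.

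*Step 4: the contradiction.* Along $n_i'$ we now have $\beta\rho=o_p(\tau q)$ and $q'/q\to1$ in probability on $E_+$. Thus $T=\nu/(\tau q)+o_p(1)$, and $|T|\le Z+o_p(1)$ by (S.7).

For $j=1,2$, we have $p-H(p+jt_i)=\tau\{Z-j+o_p(1)\}$. So on $\{Z>3\}$, apart from an event of vanishing probability, $U_{(k)}\ge p+2t_i$. Then $q\ge Q(2t_i)$, and (S.6) shows that $(p+t_i,U_{(k)}]$ has $R$-mass at least $cq$. On that interval, $\psi\le\tau\{Z-1+o_p(1)\}$. Hence $|T|\le Z-c+o_p(1)$ on $\{Z>3\}$, and

$$\liminf P(l\le9,\,E_+)\ge\Phi(3+c)-\tfrac12>\tfrac12P(\chi^2_1\le9).$$

The conditions for the minus sign hold, so (S.5) applies to $E_-$. Therefore $\liminf P(l\le9)>P(\chi^2_1\le9)$, a contradiction. ∎

### S4. Proof of Theorem 3

We use two published bounds.

(a) Let $\zeta=\sum_i\zeta_i$ have variance one, where $\zeta_i$ is a centred function of the $i$th of several independent observations. Let $\Lambda$ be a function of the observations, and let $\Lambda_i$ be its value when the $i$th is replaced by an independent copy. By Chen and Shao (2007, Theorem 2.1 and Remark 2.4),

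$$\sup_x|P(\zeta+\Lambda\le x)-\Phi(x)|\le6.1\sum_iE|\zeta_i|^3+E|\zeta\Lambda|+\sum_iE|\zeta_i(\Lambda-\Lambda_i)|.$$

(b) For centred i.i.d. vectors $\xi_j\in\mathbb R^2$ with identity covariance, the normal approximation to $n^{-1/2}\sum_j\xi_j$ has error at most $CE\|\xi_1\|^3/\sqrt n$ on convex sets, with $C$ absolute (Bentkus (2003)).

Below, constants depend only on $p$, $a_0$ and $K$. Let $\varepsilon=m^{-1/2}+(m/n)^{1/2}\omega_n$, $\mathbf U=(U_1,\dots,U_n)$ and $\rho=R\{w:nH(w)=k\}$.

*Step 1: conditioning on $\mathbf U$.* By (S.1), $\bar\theta=\int\varphi\,dR_m$, where $\varphi=\psi-(1-N^{-1})\beta I(nH=k)$ is bounded and determined by $\mathbf U$. Put

$$b=\sqrt m\Big(\int\varphi\,dR-\theta\Big),\qquad \hat a^2=\operatorname{Var}\{\varphi(W)\mid\mathbf U\},\qquad v=ms^2,\qquad v_0=E(v\mid\mathbf U).$$

Lemma 1 gives

$$\frac{v}{(1-N^{-1})^2}=\frac{m^2}{(m-1)^2}\Big\{\int\psi^2dR_m-\Big(\int\psi\,dR_m\Big)^2\Big\}+m\Big\|\int d\,dR_m\Big\|^2-\frac mN\beta^2\rho_m^2 .$$

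Since $m\|d(w)\|^2\le4K$, given $\mathbf U$ this is a V-statistic of degree two with a bounded kernel. Replacing one $W_i$ therefore changes $v$ by at most $C/m$, and $\operatorname{Var}(v\mid\mathbf U)\le C/m$. Also,

$$v_0=\operatorname{Var}\{\psi(W)\mid\mathbf U\}+m\Big\|\int d\,dR\Big\|^2+O(\rho+m^{-1}).\tag{S.10}$$

Condition on $\mathbf U$ in the event $\mathcal G=\{\hat a\ge a_0/2,\ v_0\ge a_0^2/4\}$. Then $v\ge a_0^2/8$ except with probability at most $C/m$. Define

$$\zeta=\frac{\sqrt m}{\hat a}\int\varphi\,d(R_m-R),\qquad \Gamma=\Big\{\frac{v_0}{\max(v,a_0^2/8)}\Big\}^{1/2}-1,\qquad \Lambda=\Big(\frac b{\hat a}+\zeta\Big)\Gamma .$$

When $v\ge a_0^2/8$, the inequality $T\le x$ is equivalent to $\zeta+\Lambda\le(x\sqrt{v_0}-b)/\hat a$.

The summands of $\zeta$ are bounded by $C/\sqrt m$, so $E(\zeta^4\mid\mathbf U)\le C$. The variable $\Gamma$ is a Lipschitz function of $v$ that vanishes at $v_0$. Hence $E(\Gamma^2\mid\mathbf U)\le C/m$ and

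$$|\Lambda-\Lambda_i|\le Cm^{-1/2}|\Gamma|+C(1+|b|+|\zeta|)/m .$$

Bound (a) now yields, on $\mathcal G$,

$$\sup_x\Big|P(T\le x\mid\mathbf U)-\Phi\Big(\frac{x\sqrt{v_0}-b}{\hat a}\Big)\Big|\le\frac{C(1+|b|)}{\sqrt m}.\tag{S.11}$$

*Step 2: replacing $b$, $\hat a$ and $v_0$.* By (S.2), both $E\rho$ and $1-P(E_+\cup E_-)$ are at most $C/\sqrt n$. Since $|\psi-f|\le|\delta|$ and $E\delta(w)^2\le1/n$,

$$E|b|\le C,\qquad E|\hat a^2-a^2|\le C/\sqrt n.\tag{S.12}$$

Let $B=\{w<p:nH(w)\ge k\}\cup\{w>p:nH(w)\le k\}$, and let $R(B)$ denote its $R$-mass. Hoeffding's inequality gives $P(w\in B)\le e^4e^{-2n(w-p)^2}$. The Minkowski and Cauchy–Schwarz inequalities and (S.2) then give, respectively,

$$\{ER(B)^2\}^{1/2}\le C\omega_n,\qquad E\int_B|\delta|\,dR\le\frac{C\omega_n}{\sqrt n},\qquad E(\rho;E_\pm)\le\frac{C\omega_n}{\sqrt n}.\tag{S.13}$$

The last bound uses the fact that $nH(p)\ne k$ on $E_\pm$. For the same reason, $\rho\le R(B)$ on $E_\pm$.

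Put $b_\pm=\sqrt m\int_{A_\pm}\delta\,dR$ and $v_\pm=m\sigma_\pm^2\ge a_0^2$. Then $Eb_\pm^2\le m/n$. On $E_\pm$, we have $\psi=f+\delta I_{A_\pm}$ and $d=eI_{A_\pm}$ off $B$. Using (S.10), we obtain on $E_\pm$

$$|b-b_\pm|\le\sqrt m\Big(2\int_B|\delta|\,dR+\rho\Big),$$

$$|v_0-v_\pm|\le C\Big\{\rho+\frac1m+\int|\delta|\,dR+\frac mnR(B)\Big\}+m\,\bigg|\Big\|\int_{A_\pm}e\,dR\Big\|^2-\frac{\operatorname{Var}g_\pm(U)}n\bigg| .$$

The squared norm is the sample variance of the $g_\pm(U_j)$ divided by $n-1$. So the last term has $L^2$ norm at most $Cmn^{-3/2}$, and every term except $\rho$ has $L^2$ norm at most $C\varepsilon$. For $\rho$, use $E\rho\le C/\sqrt n$ and

$$E(|b_\pm|\rho;E_\pm)\le E\{|b_\pm|R(B)\}\le C(m/n)^{1/2}\omega_n .$$

Together with (S.13), these bounds give

$$E\big\{|b-b_\pm|+(1+|b_\pm|)|v_0-v_\pm|;\,E_\pm\big\}\le C\varepsilon.\tag{S.14}$$

In particular, $P(\mathcal G^c)\le C\varepsilon$ by Markov's inequality.

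Change $b$, $\hat a$ and $v_0$ in turn, and use the boundedness of $\Phi'(y)$ and $y\Phi'(y)$. On $\mathcal G$, uniformly in $x$,

$$\Big|\Phi\Big(\frac{x\sqrt{v_0}-b}{\hat a}\Big)-\Phi\Big(\frac{x\sqrt{v_\pm}-b_\pm}a\Big)\Big|\le C\big\{|b-b_\pm|+|\hat a^2-a^2|+(1+|b_\pm|)|v_0-v_\pm|\big\}.$$

Let $Z'$ be standard normal and independent of $\mathbf U$. By (S.11), (S.12) and (S.14), uniformly in $x\ge0$,

$$P(|T|\le x)=\sum_\pm P\big(|b_\pm+aZ'|\le x\sqrt{v_\pm},\ E_\pm\big)+O(\varepsilon).$$

*Step 3: reflection.* Write $Z'$ as a normalized sum of $n$ independent standard normals. Then $(b_\pm+aZ',Z)$ is a normalized sum of $n$ centred i.i.d. vectors with bounded third moments. Its variances are $v_\pm$ and $1$, and its covariance matrix has determinant at least $a_0^2$ and trace at most $C$.

The event $E_\pm$ says that $\pm Z$ exceeds a number of size $O(n^{-1/2})$. Bound (b) and the symmetry used for (S.5) show that each term of the sum is $\Phi(x)-1/2+O(n^{-1/2})$. Thus

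$$\sup_{x\ge0}\big|P(|T|\le x)-\{2\Phi(x)-1\}\big|\le C\varepsilon .$$

*Step 4: from $T$ to $l$.* We have $\max_h|\Delta_h|\le C/m$, and $v\ge a_0^2/8$ outside an event of probability $O(\varepsilon)$. Off that event, $\mu\le\mu_0:=C_1/\sqrt m$. For $0<x\le1/(10\mu_0)$, Lemma 2 then gives

$$|T|\le x(1-3\mu_0x)\ \Longrightarrow\ l\le x^2\ \Longrightarrow\ |T|\le x(1+3\mu_0x).$$

The normal probability between these two limits is at most $C\mu_0x^2\Phi'(0.7x)\le C\mu_0$. This proves (2.1) at $x^2$ for $x$ in the stated range. Monotonicity and the normal tail bound give the remaining values. ∎

### S5. Proofs of the corollaries

*Corollary 1.* The jump and C.5 imply $a>0$, so (S.4) holds with $\eta=0$. Here $L_+-L_-=P(W=p)\tau Z$. By C.2, jointly with $Z\xrightarrow{d}Z_0$,

$$\sqrt NL_\pm\xrightarrow{d}c_\pm Z_0+c_0Z',$$

where $Z_0$ and $Z'$ are independent standard normals, $c_+>c_-\ge0$ and $c_0>0$. Let $c_*$ equal $c_\pm$ on $\{\pm Z_0>0\}$. By (S.4),

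$$\big(\sqrt N(\bar\theta-\theta),\,S^2\big)\xrightarrow{d}\big(c_*Z_0+c_0Z',\ c_*^2+c_0^2\big).$$

The variable $c_*Z_0$ has median zero and positive mean, so it is not normal. By characteristic functions, neither is its sum with $c_0Z'$. The limit law of $T$ has mean

$$(2\pi)^{-1/2}\big\{c_+(c_+^2+c_0^2)^{-1/2}-c_-(c_-^2+c_0^2)^{-1/2}\big\}>0 .$$

The last assertion follows from Theorem 2. In Section 3.1, $c_-=0$ and $c_+=c_0$. ∎

*Corollary 2.* Write $X_i=F^{-1}(U_i)$ and $W_j=F(Y_j)$. Almost surely, $I(X_i\le Y_j)=I(U_i<W_j)$. This is the representation of Section S1 with the samples interchanged. ∎

*Corollary 3.* Take $\eta=0$. Condition C.7 holds, and $R(p)\to0$. Regular variation shows that $R(p/2)$ and $P(p/2<W\le3p/4)$ are eventually at least $cR(p)$ for some $c>0$. Hence

$$a^2\ge\{1-R(p)\}Ef(W)^2\ge c'p^2R(p),$$

and $\sigma_\pm\ge c'\tau R(p)$ by (S.3). As $r_\pm\le R(p)$,

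$$\frac{p/m+r_\pm/n}{\sigma_\pm}\le C\big[\{mR(p)\}^{-1/2}+(np)^{-1/2}\big]\to0,$$

which is C.8. Since $\tau/p\to0$, monotonicity and regular variation give $P(|W-p|\le M\tau)=o\{R(p)\}$. This yields C.9, and Theorem 2 applies. ∎

## References

Adimari, G. and Chiogna, M. (2012). Jackknife empirical likelihood based confidence intervals for partial areas under ROC curves. *Statist. Sinica* **22**, 1457-1477.

Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scand. J. Statist.* **12**, 171-178.

Bamber, D. (1975). The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. *J. Math. Psychol.* **12**, 387-415.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* **113**, 385-402.

Berman, R., Zhang, W. W. and Zhao, H. (2026). Valuing winners: When and how to correct for selection bias in randomized experiments. arXiv:2605.18887.

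Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* **13**, 581-599.

Jing, B., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. *J. Amer. Statist. Assoc.* **104**, 1224-1232.

Loperfido, N. (2002). Statistical implications of selectively reported inferential results. *Statist. Probab. Lett.* **56**, 13-22.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Owen, A. B. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90-120.

Stigler, S. M. (1973). The asymptotic distribution of the trimmed mean. *Ann. Statist.* **1**, 472-477.

Wang, Z. and Chang, Y. (2011). Marker selection via maximizing the partial area under the ROC curve of linear risk scores. *Biostatistics* **12**, 369-385.

Wechsung, M. and Konietschke, F. (2021). Simultaneous inference for partial areas under receiver operating curves—with a view towards efficiency. arXiv:2104.09401.

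Yang, H., Lu, K. and Zhao, Y. (2017). A nonparametric approach for partial areas under ROC curves and ordinal dominance curves. *Statist. Sinica* **27**, 357-371.

Zhao, Y., Ding, X. and Zhou, M. (n.d.). Confidence intervals for AUC and pAUC by empirical likelihood. Manuscript, https://ms.uky.edu/~mai/research/eAUC1.pdf.
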